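# How Large and How Deep Must Hypotheses Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove two unconditional, tight bounds on the hypotheses used in exact learning.

The first concerns size. Learning polynomial-size circuits with membership and equivalence queries, using hypotheses at most $\beta$ times the size bound on the target, takes $2^{\Theta(n/\beta)}$ queries, up to polynomial factors. Polynomially many queries therefore suffice if and only if $\beta=\Omega(n/\log n)$.

The second concerns depth. Every Boolean function of sensitivity $s$ has a formula of depth $O(s)$, and a randomized learner finds one with membership queries in time $2^{O(s)}n\log n$. The previous depth bounds were $O(s\log n)$ and $O(s^2)$. More generally, depth $O(s)$ suffices to separate any two disjoint subsets of the cube in which each point has at most $s$ neighbors outside its own set. We also show that a $k$-DNF and an $\ell$-CNF that it implies have an interpolant of depth $O(\log\binom{k+\ell}{k})$, which is monotone if they are.

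## 1 Introduction

In Angluin's model of exact learning [2], a learner identifies a concept by asking membership queries and proposing hypotheses. Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [12] proved that polynomially many queries suffice exactly when the class has polynomial certificates. Their theorem counts queries but gives little control over hypotheses. A hypothesis may be polynomially larger than the target, and it may be hard to evaluate. Their paper closes with one question about each of these difficulties, and we take up both.

The first question, credited there to Bshouty, is whether Boolean circuits can be learned with polynomially many queries and with hypotheses no larger than the target. A positive answer would put circuit minimality in $\Sigma_2^p$. Bshouty et al. [5] learn circuits with polynomially larger hypotheses, formed by majority vote. Similarly, the anti-checkers of Lipton and Young [16] are certificates for circuit size that lose a factor $O(n)$. For DNF formulas some loss is unavoidable, as shown by Hellerstein and Raghavan [13]. For general formulas, minimization is $\Sigma_2^p$-complete under Turing reductions [7]. We know of no earlier lower bound for general circuits.

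We determine the trade-off for circuits. Allowing hypotheses $\beta$ times the size bound brings the number of queries to $2^{\Theta(n/\beta)}$, up to factors polynomial in that bound. With no allowance, reading the whole truth table is optimal up to a polynomial factor, for infinitely many $n$. The proofs are short. They rest on the gap between storing a set exactly and storing it approximately, which is familiar from Bloom filters [3, 8].

The second question concerns the class $\mathcal Q=\log n\text{-DNF}\cap\log n\text{-CNF}$. The algorithm of [12] learns $\mathcal Q$ with membership queries, in a representation not known to be evaluatable in polynomial time. The algorithm of [5] needs an NP oracle. We show that hypotheses of logarithmic *depth* suffice and can be found in randomized polynomial time. The only property of $\mathcal Q$ that we use is low sensitivity.

The closest earlier work is that of Gopalan, Nisan, Servedio, Talwar and Wigderson [10]. They constructed formulas of depth $O(s\log n)$ for functions of sensitivity $s$, and hence of depth $O(s^2)$ by a theorem of Simon [20]. Huang's degree bound [14] also leads to $O(s^2)$. We obtain the optimal depth $O(s)$, and we obtain it for partial concepts as well.

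From [10] we take recursive majority voting over noisy copies of the input, and the use of hypercontractivity to shrink an error set. We also use the compression lemma of Lovett, Wu and Zhang [17]. The new step is to branch on sets of sensitive variables and to prove that this branching is subcritical. Gheorghiu [9] has recently combined random restrictions in a different way, for agnostic learning of DNF.

Section 2 fixes notation. Section 3 treats hypothesis size, and Section 4 treats hypothesis depth. Section 5 gives applications to $\mathcal Q$, to interpolation and to communication.

## 2 Definitions

Concepts are Boolean functions on $\{0,1\}^n$, and we identify a set with its characteristic function. Logarithms are to base 2. A *circuit* has arbitrary gates of fan-in two, and its size is its number of gates. A *formula* has binary AND and OR gates, with literals or constants at its leaves, and its size is its number of leaves.

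A *membership query* returns the value of the target at a point. An *equivalence query* returns "Yes" or a point at which the hypothesis is wrong. Let $\mathrm{LC}(n,m,M)$ be the least number of queries with which a deterministic learner, using circuits of size at most $M$ as hypotheses, obtains "Yes" for every target of circuit size at most $m$. Computation time is not counted in $\mathrm{LC}$.

A *partial concept* is a map $f:\{0,1\}^n\to\{0,1,*\}$. Its *domain* is the set where $f\ne *$, and membership queries may return $*$. For $x$ in the domain put
$$\mathrm{Sens}(x)=\{i: f(x\oplus e_i)\ne f(x)\},$$
and put $\mathrm{Sens}(x)=\emptyset$ elsewhere. Note that a flip that leaves the domain counts as sensitive.

**Smooth concepts:** A partial concept is *$s$-smooth* if $|\mathrm{Sens}(x)|\le s$ for all $x$. We always take $s\ge1$. A total concept is $s$-smooth exactly when its sensitivity is at most $s$.

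A *subcube* $\pi$ fixes some variables and leaves the set $\mathrm{free}(\pi)$ free. We write $\pi[S\leftarrow z]$ for the result of also fixing the variables of $S$ as in $z$. The density of a set $A$ in the whole cube is $\mu(A)$, and its density in $\pi$ is $\mu_\pi(A)$. Under the distribution $P_\rho$, each variable is independently left free with probability $\rho$ and is otherwise fixed to a uniform bit.

We use three standard facts.

1. *Hypercontractivity* [18, Chapter 9]. For every $A$, $\ \mathbf E_{\sigma\sim P_\rho}[\mu_\sigma(A)^2]\le\mu(A)^{2/(2-\rho)}$.

2. *Balancing* [21; 23, Chapter 7]. A tree with $N$ leaves over a fixed finite set of gates can be converted in polynomial time into a formula of depth $O(\log N)$. The formula is monotone if the tree is. We may therefore use three-input majority gates freely.

3. *Amplification.* Suppose a random formula errs at $x$ with probability $e\le1/5$. The majority of three independent copies errs there with probability at most $3e^2$. Iterating $j$ times uses $3^j$ copies and leaves error at most $(3/5)^{2^j}$. So $\mathrm{poly}(t)$ copies give error $2^{-t}$.

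## 3 Learning Boolean Circuits

We start with a probabilistic form of the adversary argument in [12, Theorem 2].

**Lemma 1** *Let $f$ be a function that no permitted hypothesis represents. Suppose a random target $g$ satisfies $\Pr[g(x)\ne f(x)]\le\eta$ for every $x$. Then on any set of fewer than $1/\eta$ points, some target agrees with $f$. Moreover, a learner that makes $q$ queries, even a randomized one, succeeds with probability at most $q\eta$ against some target and teacher.*

**Proof:** The first claim is a union bound. For the second, answer all queries according to $f$, always returning the first counterexample. This run labels at most $q$ points and never produces "Yes." With probability at least $1-q\eta$, an independently drawn $g$ agrees with all these labels. In that case a teacher for $g$ who gives the same answers whenever they are valid produces the same run. ■

**Theorem 1** *There are constants $c,C>0$ such that for all large $n$, all $m$ with $n^3\le m\le2^{n/20}$, and all $\beta\ge1$,*
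$$2^{cn/\beta}/m\ \le\ \mathrm{LC}(n,m,\beta m)\ \le\ C\,2^{6n/\beta}\,m\log m .$$

**Proof:** We begin with the lower bound. Fix a small constant $b>0$, and then a much smaller constant $a>0$. Let $w=\lfloor an/\beta\rfloor$. If $w<\log m$, the bound is trivial for $c\le a/2$. So assume $w\ge\log m$, which implies $\beta\le n$. Put $K=\lfloor bm\log m/w\rfloor$. Then $\sqrt m\le K\le m$.

By the Gilbert–Varshamov bound, there is a linear code $\Gamma\subseteq\{0,1\}^n$ with dimension at least $n/10$ and distance at least $n/4$. The number of its $K$-element subsets is at least
$$(2^{n/10}/K)^K\ \ge\ 2^{Kn/20}\ \ge\ 2^{(b/(40a))\,\beta m\log m}.$$
Circuits of size at most $\beta m\le m^2$ compute only $2^{O(\beta m\log m)}$ functions. For small enough $a$, some $K$-element set $A\subseteq\Gamma$ therefore has no circuit of size $\beta m$.

Let $I$ be a list of $w$ independent uniform coordinates. Define $g_I(x)=1$ if $x\in\Gamma$ and $x$ agrees on $I$ with some member of $A$. The concepts $g_I$ and $A$ can differ only on $\Gamma\setminus A$. At any such point they differ with probability at most $K(3/4)^w$.

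Each $g_I$ has a circuit of size $m$. Membership in $\Gamma$ takes $O(n^2)$ gates. Split $I$ into $O(w/\log m)$ groups of at most $\log K$ coordinates, and compute all minterms of each group with $O(K)$ gates per group. Agreement with a given member of $A$ is then a conjunction of one minterm from each group. The total size is $O(n^2+Kw/\log m)=O(n^2+bm)$, which is at most $m$ for small $b$. Lemma 1 now gives
$$\mathrm{LC}(n,m,\beta m)\ge(4/3)^w/K\ge2^{cn/\beta}/m.$$

The upper bound adjusts the parameters of known majority algorithms [5, 6]. Let $t=\max(1,\lfloor\beta/3\rfloor)\ge\beta/6$ and $\theta=2^{-n/t}/5$. Maintain the set $V$ of targets consistent with all answers so far. If at some point each of the two values is taken by at least a $\theta$ fraction of $V$, ask a membership query there.

Otherwise, draw $2t-1$ random members of $V$. At any given point, their majority differs from the majority of $V$ with probability at most $(4\theta)^t<2^{-n}$. Hence some choice computes the majority of $V$ everywhere. Its size is at most $m$ if $t=1$, and at most $(2t-1)m+O(t)\le\beta m$ otherwise. Submit it as an equivalence query.

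Every query but the last removes at least a $\theta$ fraction of $V$. Initially $\log|V|=O(m\log m)$, and the bound follows. ■

**Corollary 1** *Let $m\ge n^3$ be polynomial in $n$. Circuits of size $m$ are learnable with polynomially many queries and hypotheses of size $\beta m$ if and only if $\beta=\Omega(n/\log n)$. The same factor is necessary for polynomial-size certificates, or anti-checkers, for circuit size.*

The lower bound uses only the *number* of permitted hypotheses, so no other encoding with $O(\beta m\log m)$ bits avoids it.

When the hypotheses get no extra room at all, more can be said.

**Theorem 2** *For infinitely many $n$ there is an $m\le2n^{11}$ such that $\mathrm{LC}(n,m,m)\ge(2^n-1)/n^{10}$.*

**Proof:** Let $N$ be a large square and let $K=N^5$. Let $r(j)$ be the largest circuit size of a subset of $\{0,1\}^j$ with at most $K$ elements. Listing the elements gives $r(j)\le2jK$, and counting gives $r(N)=\Omega(KN/\log N)$. Hence some $n$ with $\sqrt N<n\le N$ satisfies
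$$r(n)-r(n-1)=\Omega(K/\log N)>n^2 .$$
Let $A\subseteq\{0,1\}^n$ attain $r(n)$, and put $m=r(n-1)+n^2$. Then $A$ has no circuit of size $m$.

For $v\ne0$, the set $A\cup(A\oplus v)$ is the preimage of at most $K$ points under a linear map onto $\{0,1\}^{n-1}$ with kernel $\{0,v\}$. It therefore has a circuit of size $m$. For uniform nonzero $v$, it differs from $A$ at any given point with probability at most $K/(2^n-1)$. Since $K\le n^{10}$, Lemma 1 completes the proof. ■

## 4 Learning Smooth Concepts with Shallow Formulas

This section proves the following theorem.

**Theorem 3** *Every $s$-smooth partial concept $f$ agrees on its domain with a formula of depth $O(s)$.*

*Given $s$ and membership queries to $f$, a randomized algorithm finds an agreeing formula of depth $O(s+\log n)$ in time $2^{O(s)}\mathrm{poly}(n)$. If $f$ is total, it finds one of depth $O(s)$ in time $2^{O(s)}n\log n$. In both cases it succeeds with probability at least $2/3$.*

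The depth is optimal up to a constant factor, since almost all functions of $s$ variables need depth $\Omega(s)$.

The idea is as follows. Fixing a random $\Theta(1/s)$ fraction of the free variables usually preserves $f(x)$, and a majority of three trials repairs the occasional failure. As in [10], this removes all variables after about $s\log n$ rounds. To finish in $O(s)$ rounds, we fix a $\Theta(1/k)$ fraction when $k$ rounds remain. This is unsafe where about $k$ of the free variables are sensitive. We cover those places with sampled subcubes and treat each subcube recursively.

### 4.1 Four Lemmas

Fix an $s$-smooth $f$. The first lemma refines the pointwise noise bound of [10].

**Lemma 2** *Let $x$ be in the domain, let $R$ be a set of variables, and let $0\le\eta\le1/2$. Obtain $z_\tau$ from $x$ by flipping each variable of $R$ independently with probability $\tau$. Let $Y_\tau$ count the unflipped variables in $R\cap\mathrm{Sens}(z_\tau)$. Then*
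$$\Pr[f(z_\eta)\ne f(x)]\ \le\ 2\int_0^\eta\mathbf E[Y_\tau]\,d\tau\ \le\ 2\eta s .$$

**Proof:** Let $p(\tau)=\Pr[f(z_\tau)\ne f(x)]$. Its derivative is the sum, over $i\in R$, of this probability conditioned on flipping $i$ minus this probability conditioned on not flipping $i$. The $i$th difference is at most $\Pr[i\in\mathrm{Sens}(z_\tau)\mid i\text{ is unflipped}]$. So $p'(\tau)\le\mathbf E[Y_\tau]/(1-\tau)$. Integrate from $p(0)=0$. ■

The next lemma is a form of the argument of Lovett, Wu and Zhang [17]. We include the proof because Section 5 needs the biased case.

**Lemma 3** *Let $T_1,T_2,\dots$ be a finite list of subcubes, each fixing at most $u$ variables. Call $T_i$ useful for a subcube $\sigma$ if some point of $\sigma$ lies in $T_i$ and in no earlier member of the list.*

*(a) Let $0<p\le1/2$. Suppose $\sigma$ leaves each variable free with probability $1/2$, and otherwise sets it to $1$ with probability $p$ and to $0$ with probability $1-p$, independently. Then the expected number of useful subcubes is at most $(1+1/p)^u$.*

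*(b) If the list covers a nonempty set $A$, then $\mu(A\cap T_i)\ge(\mu(A)/3^u)^3$ for some $i$.*

**Proof:** (a) Suppose $T_i$ is useful for $\sigma$, and let $\sigma'=\sigma\cap T_i$. Then $i$ is the least index with $\sigma'\subseteq T_i$, so $\sigma'$ determines $i$. The subcube $\sigma$ arises from $\sigma'$ by freeing some $j$ of the variables fixed by $T_i$, and $\Pr[\sigma]\le p^{-j}\Pr[\sigma']$. Summing over $\sigma'$ bounds the expectation by $\sum_j\binom ujp^{-j}$.

(b) Let $A_i$ consist of the points of $A$ whose first subcube is $T_i$. Take $\sigma\sim P_{1/2}$. The density $\mu_\sigma(A_i)$ vanishes unless $T_i$ is useful. Cauchy–Schwarz, part (a) and hypercontractivity give
$$\mu(A)^2=\Big(\mathbf E\sum_i\mu_\sigma(A_i)\Big)^2\le3^u\sum_i\mu(A_i)^{4/3}\le3^u\mu(A)\max_i\mu(A_i)^{1/3}.\qquad■$$

The third lemma controls the branching. It says that fixing sensitive variables sends $P_\rho$ to a measure bounded pointwise by a small multiple of $P_\rho$. It is in the spirit of Razborov's proof of the switching lemma [19].

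**Lemma 4** *Let $\rho\le1/2$, and let $W$ be a nonnegative function on subcubes. Draw $\pi\sim P_\rho$ and a uniform $z\in\pi$. Then*
$$\mathbf E\sum_{\substack{S\subseteq\mathrm{Sens}(z)\cap\mathrm{free}(\pi)\\|S|=u}}W(\pi[S\leftarrow z])\ \le\ \binom su(2\rho)^u\,\mathbf E[W(\pi)].$$

**Proof:** The point $z$ is uniform in the cube and independent of $R=\mathrm{free}(\pi)$. Write $W(R,z)$ for $W(\pi)$. For fixed $z$ and $S$,
$$\mathbf E_R\big[\mathbf 1_{S\subseteq R}\,W(R\setminus S,z)\big]=\Big(\frac\rho{1-\rho}\Big)^u\mathbf E_R\big[\mathbf 1_{S\cap R=\emptyset}\,W(R,z)\big]\le(2\rho)^u\,\mathbf E_R[W(R,z)].$$
Sum over the at most $\binom su$ sets $S\subseteq\mathrm{Sens}(z)$, and average over $z$. ■

The last lemma carries Simon's theorem [20] over to partial concepts.

**Lemma 5** *Let $J$ be a minimal set of variables on which the projections of $f^{-1}(0)$ and $f^{-1}(1)$ are disjoint. These projections define an $s$-smooth partial concept $f'$, and $|J|\le s4^s$. For each $i\in J$, the points $x$ with $\{f'(x),f'(x\oplus e_i)\}=\{0,1\}$ have density at least $4^{-s}$.*

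**Proof:** Suppose every point of a nonempty set $E$ has at most $t$ neighbors outside $E$. Map each point $y$ of the cube to a nearest $x\in E$. Flipping any coordinate of $x$ on which it differs from $y$ leaves $E$. So each $x$ has at most $2^t$ preimages, and $\mu(E)\ge2^{-t}$.

A variable of $J$ that is not sensitive at a point of the domain is not sensitive at the projection of that point. Hence $f'$ is $s$-smooth. Let $E_i$ be the set in the last sentence of the lemma. It is nonempty by the minimality of $J$. Each of its points has at most $2s$ neighbors outside it, so $\mu(E_i)\ge4^{-s}$. No point lies in more than $s$ of the sets $E_i$, and therefore $|J|\le s4^s$. ■

### 4.2 The Recursive Procedure

Let $\Lambda=2^{33}$ and $\varepsilon_k=\Lambda^{-k}$. For each *level* $k\ge1$, define
$$\delta=\frac4{k+3},\qquad u=\Big\lceil\frac{k+3}{320}\Big\rceil,\qquad\alpha=\frac{\varepsilon_k}{240},\qquad\gamma=\Big(\frac{\alpha}{2\cdot3^u}\Big)^3,\qquad N=\Big\lceil\frac{160s}{\alpha^2\gamma}\Big\rceil .$$
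When $u\le s$, let $k^+$ be the least integer with $N\binom su\varepsilon_{k^+}\le\alpha$. Note that $k^+>k$.

The procedure of Figure 1 returns a random formula intended to agree with $f$ on $\pi$. Since $\delta=1$ at level 1, level 0 is reached only when $\pi$ is a single point.

```
Procedure Build(π, k)

If k = 0 then return the constant f(π), reading * as 0
For t = 1, 2, 3, independently, do
    List ← empty
    If u ≤ s then repeat N times
        Draw z uniformly from π and find Sens(z) with n+1 queries
        For each u-element S ⊆ Sens(z) ∩ free(π), append π[S←z] to List
    π' ← π, with each free variable independently
          fixed to a uniform bit with probability δ
    G_t ← the decision list with a rule "if x ∈ T, use Build(T, k⁺)"
          for each T in List, and with default Build(π', k−1)
Return MAJ(G_1, G_2, G_3)
```

Figure 1: Building an Approximate Hypothesis

Each recursive call lowers the pair $(|\mathrm{free}(\pi)|,k)$ in lexicographic order, so the procedure terminates.

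For $x\in\pi$, let $x'\in\pi'$ be obtained by overwriting the newly fixed variables. Thus $x'$ is $x$ with each free variable flipped independently with probability $\delta/2$. Call $x$ *unstable* if it is in the domain and $\Pr[f(x')\ne f(x)]>1/40$.

**Lemma 6** *In each pass of the loop, the unstable points that the list fails to cover have expected density at most $2\alpha$ in $\pi$.*

**Proof:** Let $x$ be unstable. Apply Lemma 2 with $R=\mathrm{free}(\pi)$ and $\eta=\delta/2$, and let $\tau$ be uniform in $[0,\delta/2]$. Since $\delta(u-1)<1/80$,
$$\tfrac1{40}<\delta\,\mathbf E[Y_\tau]\le\tfrac1{80}+s\Pr[Y_\tau\ge u].$$
Hence $\Pr[Y_\tau\ge u]\ge1/(80s)$. In particular, there are no unstable points if $u>s$. Observe also that when $Y_\tau\ge u$, one of the subcubes generated by the sample $z_\tau$ contains $x$.

Let $U$ be the set of unstable points still uncovered after some number of samples, and suppose $\mu_\pi(U)\ge\alpha$. Consider the subcubes $T$ that fix $u$ further variables of $\pi$. Call $T$ *light* if $\mu_\pi(U\cap T)<\gamma$. By Lemma 3(b), applied inside $\pi$, the points of $U$ that lie in some light subcube have density less than $\alpha/2$.

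Generate the next sample by choosing $x$ uniformly in $\pi$ and taking $z_\tau$. This sample is uniform in $\pi$, as required. With probability at least $\alpha/2$, the point $x$ lies in $U$ and in no light subcube. So with probability at least $\alpha/(160s)$, the sample generates a subcube that is not light, and $\mu_\pi(U)$ falls by at least $\gamma$.

The density of $U$ never increases, and it can fall by at most 1 in total. The probability that it is still at least $\alpha$ after $N$ samples is therefore at most $160s/(\alpha\gamma N)\le\alpha$. ■

Let $\mathrm{Bad}(\pi,k)$ be the set of points of $\pi$ that are in the domain and at which $\mathrm{Build}(\pi,k)$ errs with probability greater than $1/10$.

**Lemma 7** *The density of $\mathrm{Bad}(\pi,k)$ in $\pi$ is at most $\varepsilon_k$.*

**Proof:** We use induction in the lexicographic order above. At level 0 the set is empty. For $k\ge1$, consider one pass of the loop and a point $x\in\pi$ in the domain. Define two events.

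- $E_1$: either $x$ is unstable and uncovered, or $x\in\mathrm{Bad}(T,k^+)$ for some listed $T$.
- $E_2$: $x'\in\mathrm{Bad}(\pi',k-1)$.

Suppose both events have probability at most $1/40$. If $x$ is not unstable, exclude also the event $f(x')\ne f(x)$, which has probability at most $1/40$. Outside these events, the recursive formula that $G_t$ selects at $x$ returns $f(x)$ with probability at least $9/10$. Thus $G_t$ errs with probability at most $7/40$. The majority errs with probability at most $3(7/40)^2<1/10$, so $x$ is not bad.

It remains to bound the density of the points at which one of the two events is too likely. The list has at most $N\binom su$ members. By Lemma 6, the induction hypothesis and the choice of $k^+$, the points at which $E_1$ occurs have expected density at most $3\alpha$. By Markov's inequality, those with $\Pr[E_1]>1/40$ have density at most $120\alpha=\varepsilon_k/2$.

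Let $A$ be the set of points with $\Pr[E_2]>1/40$, and let $a=\mu_\pi(A)$. If $k=1$, then $A$ is empty. Otherwise, choose $x$ uniformly in $\pi$. Then $x'$ is uniform in $\pi'$, so $E_2$ has probability at most $\varepsilon_{k-1}$.

Let $\sigma$ be the subcube through $x$ whose free variables are the newly fixed ones. Within $\pi$ it has distribution $P_\delta$. The subcube $\sigma$ and the new bits determine $E_2$, and given these, $x$ is uniform in $\sigma$. By Cauchy–Schwarz and hypercontractivity,
$$\frac a{40}\le\mathbf E\big[\mu_\sigma(A)\,\mathbf 1_{E_2}\big]\le\big(a^{2/(2-\delta)}\,\varepsilon_{k-1}\big)^{1/2}.$$
Now $(2-\delta)/(2-2\delta)=(k+1)/(k-1)$ and $1600^3<\Lambda/2$. Therefore
$$a\le(1600\,\varepsilon_{k-1})^{(k+1)/(k-1)}\le1600^3\Lambda^{-k-1}\le\varepsilon_k/2.\qquad■$$

The calls at level $k^+$ are much more expensive than their parent. We now show that they are rare enough to make up for it.

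**Lemma 8** *There is an absolute constant $L\ge3$ such that, for $K=Ls$, the expected number of calls in $\mathrm{Build}(\{0,1\}^n,K)$ is at most $5^K$.*

**Proof:** Let $\phi(k)=k(k+1)(k+2)(k+3)$. Call a pair $(\rho,k)$ with $0\le\rho\le1$ *admissible* if $\rho\le\phi(k)/\phi(K)$. The pair $(1,K)$ is admissible. If $(\rho,k)$ is admissible and $k\ge1$, then so are $(\rho,k^+)$ and $(\rho(1-\delta),k-1)$, because $1-\delta=\phi(k-1)/\phi(k)$.

Let $Z_h(\rho,k)$ be the expected number of calls in the first $h$ generations of the recursion, started at level $k$ from $\pi\sim P_\rho$. We prove by induction on $h$ that $Z_h(\rho,k)\le5^k$ for every admissible pair. The cases $h=0$ and $k=0$ are immediate.

Since $k\le320u$, admissibility gives
$$\rho\le24(k/K)^4\le24\Big(\frac{320u}{Ls}\Big)^4.\tag{1}$$
For large $L$, this makes $\rho\le1/2$ whenever $u\le s$. The subcube $\pi'$ has distribution $P_{\rho(1-\delta)}$. Apply Lemma 4 with $W(T)$ equal to the expected number of calls in the first $h-1$ generations of $\mathrm{Build}(T,k^+)$. This gives
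$$Z_h(\rho,k)\le1+3\cdot5^{k-1}+3N\binom su(2\rho)^u\,5^{k^+},\tag{2}$$
where the last term is absent if $u>s$.

By the minimality of $k^+$, we have $5^{k^+}\le\Lambda^{k^+}\le\Lambda N\binom su/\alpha$. Both $1/\alpha$ and $N/s$ are $2^{O(u)}$, with absolute constants. Both $s$ and $\binom su$ are at most $(es/u)^u$. Hence the last term of (2) is at most
$$\big(c_1(s/u)^4\rho\big)^u,$$
where $c_1$ does not depend on $L$. By (1) this is at most $(c_2/L^4)^u$ for an absolute constant $c_2$, and so at most $1/2$ for large $L$.

Finally, $3/2+3\cdot5^{k-1}\le5^k$. This completes the induction, and the lemma follows on letting $h\to\infty$. ■

### 4.3 From an Approximate Hypothesis to an Exact One

**Proof of Theorem 3:** Sampling occurs only at levels $k\le320s$. So each call takes time $2^{O(s)}\mathrm{poly}(n)$, apart from its recursive calls. Charging each rule to the call it invokes, each call contributes $O(s)$ symbols to the formula.

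Amplify $\mathrm{Build}(\{0,1\}^n,K)$ with $\mathrm{poly}(n)$ independent copies, and call the result $H$. By Lemma 8, the expected running time and the expected size of $H$ are $2^{O(s)}\mathrm{poly}(n)$. By Lemma 7, with probability at least $19/20$ the points of the domain at which $H$ errs have density at most $\varepsilon_K$. Fix such an $H$.

We remove the remaining errors with a variant of the corrector of [10], in which no variable is flipped twice. This reaches the uniform distribution exactly, much as the random subcubes of [1] do.

Let $d=40s$, and take a complete ternary tree of majority gates of depth $d$. Each node carries a set $F$ of variables, which is empty at the root. Each child of a node at depth $j$ inherits $F$ and independently adds each other variable with probability $1/(2d-j)$. At a leaf we place $H(x\oplus F)$, where $x\oplus F$ is $x$ with the variables of $F$ flipped. Since
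$$\prod_{j=0}^{d-1}\Big(1-\frac1{2d-j}\Big)=\frac12,$$
the point $x\oplus F$ at each leaf is uniform.

Let $g$ equal $f$ on the domain and $H$ elsewhere, and suppose first that the leaves use $g$. We claim that a node with $x\oplus F$ in the domain returns $f(x\oplus F)$ with probability at least $9/10$. This holds at the leaves. By Lemma 2, passing to a child changes the value of $f$ with probability at most $2s/d=1/20$. The claim follows by induction, because $3(3/20)^2<1/10$.

Replacing $g$ by $H$ changes some leaf with probability at most $3^d\varepsilon_K<1/10$. So the tree errs with probability at most $1/5$ at every point of the domain. After another amplification, it is correct on the whole domain with probability at least $19/20$.

Abort if the running time exceeds 20 times the bound on its expectation. Otherwise, balance the result. This gives the algorithm for partial concepts, with depth $O(s+\log n)$ and failure probability at most $3/20$.

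To obtain depth $O(s)$, apply this construction to the concept $f'$ of Lemma 5, which has at most $s4^s$ variables. Any formula that agrees with $f'$ also agrees with $f$.

If $f$ is total, then $J$ is its set of relevant variables, and the learner can find $J$ as follows. Repeatedly draw two uniform points that agree on the variables found so far and are independent elsewhere. When their values differ, binary search reveals a new relevant variable with $O(\log n)$ queries. By Lemma 5, a trial succeeds with probability at least $4^{-s}/2$ as long as some relevant variable is missing. By Markov's inequality, $40s16^s$ trials find them all with probability at least $19/20$. Fix the other variables to 0 and run the algorithm above. The total failure probability is at most $1/5$. ■

## 5 Applications

If a function has both a $k$-DNF and a $k$-CNF, then every point lies in a subcube that fixes at most $k$ variables and on which the function is constant. The function is therefore $k$-smooth.

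**Corollary 2** *The class $\mathcal Q$ is exactly learnable with membership queries in randomized polynomial time, with a formula of depth $O(\log n)$ as output.*

Karchmer and Wigderson [15] showed that formula depth equals the deterministic communication needed to find a coordinate on which a positive point and a negative point differ.

**Corollary 3** *Let $f$ be $s$-smooth. A player holding $x\in f^{-1}(1)$ and a player holding $y\in f^{-1}(0)$ can deterministically find an $i$ with $x_i\ne y_i$ by exchanging $O(s)$ bits.*

Now suppose a $k$-DNF $\varphi$ implies an $\ell$-CNF $\psi$. An *interpolant* is a formula that is implied by $\varphi$ and implies $\psi$. By duality we may take $k\le\ell$. The classical argument of [4] gives a decision tree of depth $k\ell$. Branching on a satisfied literal of one clause at a time gives a formula of depth $O(k\log 2\ell)$. The method of Section 4 gives the optimal bound for all $k$ and $\ell$, and here it also preserves monotonicity.

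**Theorem 4** *Let $1\le k\le\ell$. If a $k$-DNF $\varphi$ implies an $\ell$-CNF $\psi$, then they have an interpolant of depth $O(\log\binom{k+\ell}k)$. It can be taken monotone if $\varphi$ and $\psi$ are monotone. For $2\le k\le\ell$, the bound is optimal up to a constant factor.*

**Proof:** Discard contradictory terms and tautological clauses. If no term or no clause remains, a constant will do. Otherwise every term shares a literal with every clause. Treating literals as separate variables reduces the problem to the monotone case.

Choose a minimal set $J$ of variables within which every term still meets every clause, and delete all other variables from the terms and clauses. An interpolant for the new pair is also one for the old pair. Put $n=|J|$. By minimality, each variable of $J$ is the only common variable of some term and some clause. Every interpolant for the new pair therefore depends on all $n$ variables.

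Let $B=\binom{k+\ell}k$, $p=k/(k+\ell)$ and $d=20k$. Build a ternary majority tree of depth $d$ whose nodes carry subcubes, with the whole cube at the root. Each child of a node at depth $j$ independently fixes each free variable with probability $1/(2d-j)$. A newly fixed variable receives the value 1 with probability $p$.

At a leaf with subcube $\sigma$, place the restriction of $\varphi$ to $\sigma$, keeping only the useful terms. This $\sigma$ has the distribution in Lemma 3(a). The expected size of the tree is therefore at most
$$3^d\big(1+k(2+\ell/k)^k\big)=B^{O(1)}.$$

In one step, a satisfied term is destroyed with probability at most $k/d=1/20$. A falsified clause becomes satisfied with probability at most $\ell p/d\le1/20$. The induction of Section 4.3 now shows that the tree errs with probability at most $1/10$ at each point that satisfies $\varphi$ or falsifies $\psi$.

The tree is monotone. So it suffices for it to be correct at the least point satisfying each term and at the greatest point falsifying each clause. There are at most $2(n+1)^\ell$ such points. Amplification with $\mathrm{poly}(\ell\log2n)$ copies, followed by Markov's inequality, gives a monotone interpolant with $(B\log2n)^{O(1)}$ leaves. It mentions all $n$ variables, so $n\le(B\log2n)^{O(1)}$, and hence $n\le B^{O(1)}$. Its size is thus $B^{O(1)}$, and balancing gives depth $O(\log B)$.

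For optimality we use a standard set-pair construction (see [22]). Take a set $X$ of $k+\ell-2$ variables, and a new variable $y_S$ for each $(k-1)$-element subset $S\subseteq X$. Let the terms be the sets $S\cup\{y_S\}$, and let the clauses be the sets $(X\setminus S)\cup\{y_S\}$. Every term meets every clause, and the term and clause indexed by $S$ meet only in $y_S$. Every interpolant thus depends on at least $\binom{k+\ell-2}{k-1}=B^{\Omega(1)}$ variables. ■

The monotone form of the Karchmer–Wigderson correspondence gives the following restatement.

**Corollary 4** *Let $\mathcal A$ and $\mathcal B$ be finite families of sets of sizes at most $k$ and $\ell$, respectively, such that every member of $\mathcal A$ meets every member of $\mathcal B$. Two players, holding one set from each family, can deterministically find a common element by exchanging $O(\log\binom{k+\ell}k)$ bits.*

For $k=\ell$ this is $O(k)$. It matches the cost of Håstad and Wigderson's randomized protocol for deciding whether two arbitrary $k$-element sets meet [11].

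## 6 Conclusions

For general circuits, the growth in hypothesis size caused by majority voting cannot be avoided. This closes the route to circuit minimality suggested in [12], although it does not determine the complexity of that problem. It would be interesting to find the exact trade-off for formulas, where taking a majority is more expensive.

For smooth concepts, depth linear in the sensitivity suffices, and it is necessary in the worst case. The constant in our proof is very large, and we have not tried to reduce it.

Our learner is also randomized. A deterministic one would require an explicit set of $2^{O(s)}\mathrm{poly}(n)$ points on which no nonzero function of sensitivity $s$ vanishes. We do not know how to construct such a set.
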